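# Decentralized Dynamic Stable Matching with Near-Linear Amortized Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly a decentralized market can repair its player-optimal stable matching (POSM) when players keep arriving and departing. We use the known-preference model of Chen, Gao and Zhang. There are $K$ arms and at most $K$ players at a time. Players have no common clock and no message channel, and each sees only whether its own proposal is accepted.

We give a randomized protocol with one parameter $B\ge K$. On every instance fixed in advance, the expected number of the first $T$ rounds in which it misses the current POSM is
$$O\big(KT\log^5 B/B+BS\log K\big),$$
where $S$ counts individual arrivals and departures, including the initial arrivals. Thus, after reserving a small constant fraction of the rounds for checking, each change costs $\widetilde O(K)$ amortized rounds, for arbitrary strict and complete preferences. Deferred acceptance can need $\Theta(K^2)$ rounds to absorb one arrival.

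We also prove that every randomized protocol has worst-case expected cost $\Omega(\min\{T,\sqrt{KST}\})$ when $S\ge2K$ and $T\ge4K$. With $B$ tuned to $S$ and $T$, our protocol matches this bound within a factor $O(\log^3T)$. The largest rate of change that a market can sustain is therefore $1/K$ per round, up to logarithmic factors.

## 1 Introduction

Player-proposing deferred acceptance (DA) finds the player-optimal stable matching using nothing but proposals and rejections [GS62]. It can be slow, however. In a market with $K$ arms, one arrival may set off $\Theta(K^2)$ rejections, each caused by the previous one [GI89].

Chen, Gao and Zhang [CGZ26] showed how to run DA repeatedly when players arrive and depart unannounced and share no clock. Their protocol misses the POSM in $O(t_*+K^2\log T)$ of the first $T$ rounds, where $t_*$ is the time of the last population change. This guarantee gives up every round before $t_*$, so it says nothing about a market that keeps changing. Such a market raises two questions. How much turnover can it sustain? And must each change cost as much as a run of DA?

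Since one change adds only $O(K\log K)$ bits of preference information, it is tempting to let one player store the market and do the computing. That player may leave, and the others may be unable to reach it. Player $x$ can signal player $y$ only by causing a rejection, which requires an arm that prefers $x$ to $y$.

For example, suppose all arms rank the players $1\succ2\succ\cdots\succ K$, except that one arm swaps the pairs $(1,2),(3,4),\ldots$ and another swaps $(2,3),(4,5),\ldots$. A bit relayed from player $K$ to player $1$ makes $K-1$ hops, all on the same two arms. Relaying a single preference list then takes as long as DA.

Our main structural observation is that such bottlenecks also confine the effect of a change. If one group of players affects another's partners, then the groups are joined by a path whose hops use distinct arms. Messages can be pipelined along such a path.

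### 1.1 Our Contributions

All results assume known, strict and complete preferences, and an instance chosen independently of the protocol's randomness.

**Near-linear amortized repair.** We develop the Cached Repair protocol (CR). For every $B\ge K$ and every horizon $T$, its expected mismatch cost is $O(KT\log^5B/B+BS\log K)$, where $S$ is the number of arrivals and departures by round $T$ (Theorem 1). Local computation and memory are polynomial in $B$. Using DA in place of our repair procedure would give $O(K^2T/B+BS)$, which is informative only when $S/T=O(1/K^2)$.

**The minimax mismatch cost.** For $S\ge2K$ and $T\ge4K$, we prove the lower bound $\Omega(\min\{T,\sqrt{KST}\})$ (Theorem 2). For protocols that may be tuned to $S$ and $T$, this determines the optimal cost in all three parameters up to a factor $O(\log^3T)$. No additive polynomial in $K$ remains (Corollary 1).

**The churn threshold.** A protocol depending only on $K$ and $\varepsilon$ realizes the exact POSM in an expected $1-\varepsilon$ fraction of rounds in the long run, provided that the rate of changes is at most $\varepsilon^2/(K\operatorname{polylog}(K/\varepsilon))$. At rate $1/K$, every protocol can be made to fail in a constant fraction of rounds (Corollary 2).

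Our repair bound is amortized, and $K$ initial players count as $K$ changes. It therefore gives no faster algorithm for a static market. When changes stop early, the logarithmic bound of [CGZ26] has the better dependence on $T$.

### 1.2 Related Work

**Dynamic matching markets.** Blum, Roth and Rothblum [BRR97] study how vacancy chains restore stability. Kanade, Leonardos and Magniez [KLM16] maintain approximately stable matchings under evolving preferences. Gao et al. [GZL+26] study matching bandits with arrivals, departures and no global clock. The closest work is [CGZ26], from which we take the model, the cost, and the four-mode synchronization cycle. Our lower bound extends their two-player coupling to a chain of $K$ players.

**Distributed stable matching.** Finding a stable matching from scratch requires $\Omega(K^2)$ bits of communication [GNOR19]. Almost stable matchings can be found in polylogarithmically many message-passing rounds [OR15]. We maintain an exact solution, and a player receives one bit per round.

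**Multi-player bandits.** Deliberate collisions are used as messages in [BP19] and, for matching markets, in [ZWF22]. Square-root regret under arrivals and departures is known for collision bandits, both with a shared clock [RSS16] and without one [FZLW25]. The arms in these last two models have no preferences, so there is no stable matching to compute.

**Algorithmic tools.** Choosing at random so that an oblivious adversary rarely deletes the chosen object is a standard idea in dynamic algorithms [BGS11]. Our count of eligible pairs is the ancestor calculation for randomized search trees [SA96]. We also use sorting networks [Bat68], random scheduling in the spirit of [LMR94], reconciliation of similar data by short algebraic sketches [MTZ03], and greedy coverage [FNW78].

## 2 Preliminaries

### 2.1 Dynamic Market and Stable Matching

There are $K\ge2$ arms, labeled $0,\ldots,K-1$. Each player is active during an interval of rounds, and at most $K$ players are active at once. Players rank all arms and arms rank all players. Rankings are strict and fixed, and every agent prefers any partner to none.

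A matching is *stable* if no player and arm prefer each other to their assignments. The POSM is the stable matching that all players weakly prefer to every other. We write $m_t^*$ for the POSM of the players active in round $t$.

We use two classical facts, which remain true when some pairs are forbidden. DA returns the POSM whatever the order of proposals, and all stable matchings match the same set of agents [GS62, GI89].

### 2.2 Decentralized Matching Protocol

In each round every active player proposes to one arm, and each arm accepts its favorite proposer. A player observes acceptance ($\mathsf A$) or rejection ($\mathsf R$). It knows $K$, the arm labels, its own ranking and its own age, and it has private randomness. It is told nothing about the global time or the other players.

### 2.3 Performance Measurement

An instance $I$ fixes all rankings, arrivals and departures in advance. If $M_t$ is the realized matching, the mismatch cost is
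$$D(T;I)=\sum_{t=1}^T\mathbf 1\{M_t\ne m_t^*\}.$$
A *change* is the arrival or departure of one player. We let $S(T)$ count the changes in rounds $1,\ldots,T$, including the initial arrivals. Logarithms are base two.

## 3 Dynamic Matching under Continual Churn

### 3.1 The Cached Repair Protocol

Fix an integer $B\ge K$ and put $\lambda=\lceil\log B\rceil$. A *word* is a string of $O(\lambda)$ bits. Following [CGZ26], we call arm $0$ BUS and arm $1$ PARK. The *position* of an active player is its rank at BUS among the active players. The player in position $1$ is the *root*.

**Records and caches.** On arrival, a player draws a uniform *priority* in $[0,1]$. The protocol uses only its first $6\lambda$ bits, which form the player's ID.

Let $\mathbb F$ be the field with $2^{c_0\lambda}$ elements, for a large constant $c_0$. The *record* of player $v$ is a vector $R_v\in\mathbb F^K$. Its entry for arm $a$ encodes the rank of $a$ in $v$'s list and the ID of the active player immediately above $v$ in $a$'s ranking, if there is one. A change alters at most $K$ entries in total among the other players' records.

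Each player keeps a *cache* of vectors in $\mathbb F^K$, initially $\{0\}$. It resets the cache to $\{0\}$ whenever its age is a positive multiple of $B^3$. Between resets it only adds vectors.

**The update procedure.** Appendix B specifies a procedure UPDATE of fixed length $O(K\lambda^5)$, in which each player outputs an arm. Roughly, it covers the players by overlapping intervals of positions, inside each of which fast communication is possible. The player with the smallest ID in an interval reconstructs the interval's records from its cache and short corrections. These players then compute the POSM one interval after another. If there are too many corrections, UPDATE may fail, but it leaves the caches substantially better.

Put $\mu=\lceil\log(K+1)\rceil$, and let $J=O(K\lambda^5)$ be $K(2\mu+3)$ plus the length of UPDATE. A player has four modes and starts in SEEK. Transitions take effect in the next round.

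**SEEK.** Propose to BUS, and consider only the outcomes of the current visit to this mode. If the last three are $\mathsf R,\mathsf A,\mathsf A$, enter WORK. If the first $J$ are all $\mathsf A$, enter SWEEP.

**SWEEP.** Repeat the $2K$ proposals $(0,1,0,2,\ldots,0,K-1,0,0)$. After a rejection at BUS, enter SEEK. After a repetition with no rejection, enter WORK.

**WORK.** A player coming from SWEEP takes the number $i=1$. A player coming from SEEK decodes a number from the $2\mu+1$ outcomes preceding its last two, and takes the next number as $i$. If this gives no number in $\{2,\ldots,K\}$, it takes $i=K$.

The player then transmits $i$ in $2\mu+1$ rounds. It proposes to BUS in the odd rounds. In round $2j$ it proposes to BUS if bit $j$ of $i$ is $1$, and to PARK otherwise. It then stays at PARK until it has spent $(K-i+1)(2\mu+3)$ rounds in WORK. Finally it runs UPDATE with $i$ as its presumed position, and enters REPLAY. A visit to WORK lasts at most $J$ rounds.

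**REPLAY.** Propose to the output arm until $B$ rounds have passed or a proposal is rejected. Then enter SEEK.

### 3.2 Performance Upper-Bounds

**Theorem 1 (Mismatch cost of CR).** *For all $B\ge K\ge2$, every instance $I$ and every $T\ge1$,*
$$\mathbb E[D(T;I)]=O\!\left(\frac{KT\log^5B}{B}+B\,S(T)\log K\right).$$
*Each player's memory and computation per round are polynomial in $B$.*

The cost bound is trivial if $B<J$, so we assume $B\ge J$.

An *event* is a change or a cache reset. A *session* begins when the root enters WORK from SWEEP while all other players are in SEEK, having just been rejected at BUS. It lasts $J$ rounds. It is *clean* if no event occurs in these rounds, and *successful* if the outputs form the POSM.

**Lemma 1 (Synchronization).** *There is a constant $c_1$ such that the following hold.*

1. *If the market is nonempty and no event occurs in rounds $t+1,\ldots,t+c_1B$, then these rounds contain a clean session.*
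2. *In a clean session, all players start UPDATE together and know their positions.*
3. *Suppose a clean session is successful. Unless an event intervenes, the players replay the POSM for $B$ rounds and complete another session within $2J+2K$ further rounds.*

We measure the caches by a potential. An ordered pair $(u,v)$ of active players, possibly equal, is *eligible* if $u$ has the smallest priority among the players whose positions lie weakly between theirs. Let $\delta(u,v)\le K$ be the Hamming distance from $R_v$ to the nearest vector in $u$'s cache, and define
$$\Phi=\sum_{(u,v)\text{ eligible}}\delta(u,v).$$
Here $R_v$ is the true record, whatever $v$ believes. Hence $\Phi$ can increase only at events, even if an interrupted run of UPDATE stores meaningless vectors.

**Lemma 2 (Success or progress).** *There is a constant $c_2>0$ with the following property. Condition on any history that leads to a clean session with distinct IDs. With probability at least $1-B^{-3}$, the session is successful or it decreases $\Phi$ by at least $c_2K$.*

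**Lemma 3 (Cost of an event).** *The positive part of the change in $\Phi$ caused by any one event has expectation $O(K\log K)$.*

Lemmas 1 and 3 are proved in Appendix A, and Lemma 2 in Appendix B.

*Proof of Theorem 1.* The players' lifetimes within the first $T$ rounds sum to at most $KT$. So there are $E\le S(T)+KT/B^3$ events, at times determined by the instance.

Let $F$ count the unsuccessful clean sessions completed by round $T$. The potential starts at zero and is nonnegative. By Lemma 3, the expected number of sessions that decrease it by at least $c_2K$ is $O(E\log K)$. In any fixed round, two active IDs coincide with probability at most $K^22^{-6\lambda}\le B^{-4}$. At most one session starts per round, so Lemma 2 gives
$$\mathbb E[F]=O(E\log K+T/B^3).$$

Call a round a *trigger* if it contains an event or ends an unsuccessful clean session. Charge each trigger for itself and the next $c_1B$ rounds.

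Consider an uncharged round $t$ with a nonempty market. By Lemma 1(1), a clean session has ended since the last trigger, and it must have been successful. By Lemma 1(3) and induction, the execution from then until $t$ alternates between $B$ correct rounds of replay and at most $2J+2K$ other rounds. At most $T/B$ such replays are completed by round $T$. Therefore
$$D(T;I)\le(c_1B+1)(E+F)+(2J+2K)\,T/B.$$
Taking expectations proves the cost bound. The computational claim is checked in Appendix B.7. $\square$

## 4 Lower-Bounds and Optimality

**Theorem 2 (Necessary mismatch cost).** *Let $K\ge2$, $S\ge2K$ and $T\ge4K$. For every randomized protocol there is an instance $I$ with $S(T)\le S$ and*
$$\mathbb E[D(T;I)]=\Omega\big(\min\{T,\sqrt{KST}\}\big).$$
*This holds even if the players know $S$ and $T$ and have a global clock and shared randomness.*

**Proof ideas.** We build a market in which one departure moves every remaining player. News of the departure must pass through the players in order. Each can hear it only by making a proposal that would be a mistake if nobody had left. So every complete check for the departure costs $K-1$ mismatched rounds, and a protocol must balance this against the delay between checks. The full proof is in Appendix C.

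Let $V(K,S,T)$ be the infimum over protocols of the worst expected cost on instances with $S(T)\le S$. The protocol may depend on $K$, $S$ and $T$.

**Corollary 1 (Minimax cost).** *For $K\ge2$, $S\ge2K$ and $T\ge4K$,*
$$\Omega\big(\min\{T,\sqrt{KST}\}\big)\le V(K,S,T)\le O\big(\min\{T,\sqrt{KST}\log^3T\}\big).$$

*Proof.* The lower bound is Theorem 2, and the cost never exceeds $T$. If $KS<T$, apply Theorem 1 with $B=\lceil\sqrt{KT/S}\,\log^2T\rceil\ge K$. $\square$

**Corollary 2 (Churn threshold).** *There is a constant $c>0$ such that, for all $K\ge2$ and $\varepsilon\in(0,1)$, some protocol satisfies $\limsup_T\mathbb E[D(T;I)]/T\le\varepsilon$ on every instance with*
$$\limsup_T\frac{S(T)}T\le\frac{c\,\varepsilon^2}{K\log^6(K/\varepsilon)}.$$
*Conversely, for every protocol and every $T\ge2K^2$, some instance with $S(T)\le T/K$ has expected cost $\Omega(T)$.*

*Proof.* In Theorem 1, let $B$ be a large constant times $(K/\varepsilon)\log^5(K/\varepsilon)$. In Theorem 2, let $S=\lfloor T/K\rfloor$. $\square$

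We leave open whether the same rate can be attained deterministically, or without tuning $B$.

---

## Appendix A. Synchronization and Amortization

### A.1 Proof of Lemma 1

*Part 1.* This is the sweep argument of [CGZ26], adapted to a fixed replay length. Let $z$ be the root during the rounds in question, so that BUS never rejects $z$. While $z$ is in SEEK or SWEEP, it proposes to BUS in at least one of any two consecutive rounds. Every entry into WORK or SWEEP directly follows two consecutive acceptances at BUS. So once $z$ has spent two rounds in these modes, nobody else makes such an entry until $z$ leaves them.

We first show that $z$ starts a new visit to SEEK within $O(B)$ rounds. This is clear from WORK or REPLAY. From SEEK it reaches WORK or SWEEP within $J$ rounds. Suppose it is in SWEEP. Within $O(B)$ rounds all other visits to WORK and REPLAY end. So do all other sweeps, since each repetition contains two consecutive BUS proposals. All other players are then in SEEK, and the next full repetition by $z$ succeeds.

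In its new visit to SEEK, $z$ occupies BUS for $J$ rounds and then sweeps. By that time every other player is in SEEK or REPLAY. All replays end within $B$ rounds, so some repetition succeeds within $O(B)$ rounds. In that repetition $z$ is accepted by every arm during the first $2K-2$ rounds, which ends any remaining replay. All other players therefore spend its last round in SEEK and are rejected. A session begins.

*Part 2.* Suppose inductively that the player in position $i$ enters WORK with number $i$, while the earlier players are at PARK and the later ones are in SEEK. During the transmission, player $i+1$ is rejected exactly when player $i$ proposes to BUS, and all later players are always rejected. The transmission never leaves BUS for two consecutive rounds, and it ends at BUS. So player $i+1$ decodes $i$ and enters WORK exactly $2\mu+3$ rounds after player $i$. Everyone starts UPDATE $K(2\mu+3)$ rounds after the session begins.

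*Part 3.* The outputs are distinct, so all players replay for $B$ rounds and enter SEEK together. The root sweeps after $J$ rounds, and its first repetition succeeds. The resulting session takes $J$ rounds. $\square$

### A.2 Proof of Lemma 3

Process simultaneous events one at a time, with departures first. Let $H_K=\sum_{m\le K}1/m$. The priorities are independent of the instance, so a pair spanning $m$ positions is eligible with probability $1/m$. Hence a fixed player occurs as a given coordinate of at most $2H_K$ eligible pairs in expectation.

A reset of $u$'s cache adds at most $K$ for each eligible pair $(u,v)$. Its expected cost is at most $2KH_K$.

A change alters at most $K$ entries of the other players' records, and the instance determines which ones. Each altered entry of $R_v$ adds at most $1$ for each eligible pair $(u,v)$. This costs at most $2KH_K$ in expectation.

It remains to count pairs that become eligible, each of which adds at most $K$. After an arrival, every such pair involves the newcomer, so their expected number is at most $4H_K$. After the departure of $z$, a pair $(u,v)$ becomes eligible only if $z$ lay strictly between them, with the smallest priority in that span and $u$ the second smallest. At most $2(m-2)$ ordered pairs around $z$ span $m$ positions. The expected count is thus at most
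$$\sum_{m=3}^K\frac{2(m-2)}{m(m-1)}\le2H_K.\qquad\square$$

## Appendix B. The UPDATE Procedure and Its Analysis

Fix a clean session with distinct IDs. We identify the players with their positions $1,\ldots,n$. They need not know $n$. Every phase is allotted a number of rounds that depends only on $K$ and $B$. In any execution, a player that cannot carry out an instruction within the stated bounds stays at PARK until UPDATE ends, and outputs PARK.

### B.1 Meetings and Links

A *meeting* consists of an arm and a one-word name. In a *step*, each player attends some set of meetings, with at most two attendees per meeting. Each attendee learns whether it *loses*, meaning that the arm prefers another attendee. A step has *load* $\Lambda$ if each player attends at most $\Lambda$ meetings and each arm hosts at most $\Lambda$ attended meetings.

**Lemma 4 (Simulating meetings).** *After $O(K\lambda^2)$ rounds of preparation, a step with publicly known load $\Lambda\le B^{O(1)}$ can be simulated in $O(\Lambda\lambda)$ rounds. A program with $B^{O(1)}$ meetings is simulated without error with probability at least $1-B^{-4}$.*

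*Proof.* The root draws $\Theta(\lambda)$ independent hash functions on words from a pairwise independent family. Each has a one-word description. For $i=1,\ldots,K-1$ in turn, player $i$ sends them to player $i+1$: the receiver stays at BUS, the sender chooses BUS or PARK according to each bit, and everyone else stays at PARK.

Round $\Lambda$ up to a power of two. For each hash function we run one trial with two halves of $16\Lambda$ rounds, one for the even arms and one for the odd arms. The hash assigns each meeting a round in its half. In that round its attendees propose to its arm, choosing arbitrarily if they have several meetings. A player with no meeting proposes to an arm of the other parity.

A meeting shares an arm or an attendee with fewer than $3\Lambda$ others. With probability at least $13/16$, none of them gets its round, and then its attendees see the correct outcomes. Each attendee takes the majority over the trials. This errs with probability $B^{-c}$, for any desired constant $c$. The error-free run does not depend on the hash functions, so a union bound over its meetings finishes the proof. $\square$

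From now on we assume that all meetings are simulated correctly.

A *link* $x\to_a y$ is a pair of players together with an arm $a$ that prefers $x$ to $y$. If both ends know the arm and a name, the link carries one bit per step: $y$ always attends, and $x$ attends to send a $1$. BUS provides a link from every player to every later player. Paths and walks are sequences of links.

In a *downward pass*, each player in turn sends $O(1)$ words to the next over BUS. This takes $O(K\lambda^2)$ rounds.

### B.2 Records and Layers

The players first sort themselves on every arm. Let $K'\in[K,2K)$ be a power of two, and take Batcher's sorting network on $K'$ wires, which has depth $O(\log^2K)$ [Bat68]. On each arm, player $i$ starts on wire $i$. A comparator is a meeting of the players on its two wires. A loser moves to the higher-numbered wire, and any other attendee to the lower-numbered one. Empty wires behave as players ranked last. One level of the network, on all arms together, is one step of load $K$. At the end each player knows its rank on every arm.

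Next, for $s=0,1,\ldots,\log K'$ and on every arm, the player of rank $r$ sends a word to the player of rank $r+2^s$. These steps have load $O(K)$. For $s=0$ the word includes the sender's ID, so every player learns its own record. The words also carry running maxima of positions. Thus each player $y$ learns
$$f(y)=\max\{x: x=y\text{ or }x\to_ay\text{ for some }a\},$$
together with an arm $a(y)$ attaining it. All of this takes $O(K\lambda^3)$ rounds.

Define *hubs* $h_1<h_2<\cdots$ as follows, stopping at $n$:
$$h_1=1,\qquad F_i=\max_{y\le h_i}f(y),\qquad h_{i+1}=\max\{F_i,h_i+1\}.$$
With $h_0=0$, the *layers* are $L_i=\{h_{i-1}+1,\ldots,h_i\}$. We group consecutive layers into *tiers*, ending a tier at layer $i$ exactly when $F_i=h_i$. The first layer of a tier has one player. By construction,
$$x\to_ay,\ y\in L_i\ \Longrightarrow\ x\le h_{i+1},\text{ and }x\le h_i\text{ if layer }i\text{ ends a tier}.\tag{1}$$

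If $F_i>h_i$, let $y_i$ be the first $y\le h_i$ with $f(y)=h_{i+1}$. By (1), $y_i\in L_i$. The *base path* from $h_{i+1}$ to $h_i$ is
$$h_{i+1}\to_{a(y_i)}y_i\to_{\mathrm{BUS}}h_i,$$
with the second link omitted if $y_i=h_i$. If layer $i$ ends a tier, put $y_i=h_i$.

A downward pass carrying the running maximum of $f$ tells each player its layer and its hub. It also tells $h_i$ and $h_{i+1}$ the pair $(y_i,a(y_i))$. In one further step of load $K$, each player $y$ attends the meeting named $y$ at arm $a(y)$. Whenever $F_i>h_i$, hub $h_{i+1}$ also attends the meeting of $y_i$. By losing, $y_i$ learns its role.

We can now run an *upward pass*. For $i=K-1,\ldots,1$ in turn, $O(1)$ words are sent along the base path from $h_{i+1}$ to $h_i$, if it exists. A constant number of passes tells each player the first and last layers of its tier, and whether it precedes the player $y_i$ of its own layer.

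### B.3 Windows and Routing

A *window* is an interval $[p,q]$ of layer indices inside a tier $[\alpha,\omega]$. Its *crew* is the interval of players from its *head* $y_{\max(p-2,\alpha)}$ to its *tail* $h_{\min(q+1,\omega)}$. The crew includes every layer of the tier with index in $[p-1,q+1]$. The *keeper* of the window is the crew member with the smallest ID. It forms an eligible pair with every crew member.

**Lemma 5 (Recovering rankings).** *The records, IDs and layers of the crew of $[p,q]$ determine every arm's ranking of $L_p\cup\cdots\cup L_q$.*

*Proof.* Let $x\to_ay$ with both players in these layers. By (1), every player ranked between them by $a$ lies in the same tier, in a layer with index in $[p-1,q+1]$. So the predecessor IDs for arm $a$ lead from $y$ to $x$ inside the crew. $\square$

A family of windows is *sparse* if each layer meets $O(1)$ crews. Suppose each player knows which crews of a sparse family contain it. Then all crews can compute a sum or a minimum of one-word values in three passes: down to the tail, up to the head, and down again. In particular, every member can learn the crew's size and its keeper's position.

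An interval $[p,q]$ with $p<q$ is *open* once a simple path has been installed for it with these properties:

- The path leads from $h_q$ to $h_p$ inside $L_p\cup\cdots\cup L_q$.
- It uses each arm $O(\log K)$ times.
- Each player on it knows its own links, which are named by $[p,q]$ and their index on the path.

The base paths make every interval $[i,i+1]$ in a tier open. A window is *$r$-ready* if its crew knows a decomposition of it into at most $r$ open intervals that overlap only at endpoints.

In a *gather*, crew members send messages to the keeper. In a *scatter*, the keeper sends $O(1)$ words to each member.

**Lemma 6 (Routing).** *In an $r$-ready window with $N$ crew members, a gather or scatter of $m\ge N$ words takes $O(m\lambda)$ steps of load $O(r\lambda)$, once its schedule is known. For a sparse family of $r$-ready windows with $O(K)$ words in total, scheduling and routing take $O(rK\lambda^3)$ rounds.*

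*Proof.* Concatenate the installed paths and at most three base paths to get a walk from the tail to the head, inside the crew. Each layer meets at most two of these paths. So the walk visits each player $O(1)$ times, has $O(N)$ links, and uses each arm $O(r\lambda)$ times.

First, the senders transmit to the tail over BUS, one after another. Second, the tail streams the data along the walk, preceded by a $1$ to mark the start. All links work in every step, each forwarding the bit that arrived over the preceding link in the previous step. Third, the head delivers the data over BUS, either all to the keeper or in equal-length pieces to the members in order. Each of the three parts takes $O(m\lambda)$ steps.

For a family, serve the windows one at a time in order of their tails, breaking ties by index. Volumes, senders' offsets and starting times are sums and prefix sums, which $O(1)$ passes compute and distribute. The crew sizes sum to $O(K)$, so Lemma 4 gives the bound. $\square$

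### B.4 Refreshing the Caches

Fix distinct nonzero elements $\xi_0,\ldots,\xi_{K-1}$ of $\mathbb F$. The *$s$-syndrome* of a vector $R$ consists of the $2s$ values $\sum_aR[a]\xi_a^j$ for $0\le j<2s$. By the Vandermonde determinant, at most one vector with a given $s$-syndrome lies within distance $s$ of a given vector. Reed–Solomon decoding finds it in polynomial time [MS77].

The *fingerprint* of $R$ is $\sum_aR[a]\zeta^a$. Here $\zeta$ is a uniform element of $\mathbb F$, which the root distributes together with the hash functions.

The subroutine REFRESH takes a sparse family of $r$-ready windows. It has one *request* for each window and each member of its crew, and all requests start active. For $s=1,2,4,\ldots,K'$ it performs the following stage.

1. For each active request, the member sends its position, layer and ID, and the fingerprint and $s$-syndrome of its record. This is a gather.
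2. The keeper decodes the syndrome against every vector in its cache. If a decoded vector has the right fingerprint, the keeper takes it as that member's record and adds it to the cache. The request is then *answered*.
3. A scatter tells the members which requests were answered.
4. If $s<K'$, a downward pass selects the first $K'/(2s)$ active unanswered requests, or all of them if there are fewer. Only these stay active. Any other active unanswered requests are *dropped*.

Stage $s$ has $O(K/s)$ active requests of $O(s)$ words each. So REFRESH takes $O(rK\lambda^4)$ rounds. Until Appendix B.7 we assume that no wrong vector passes a fingerprint test.

**Lemma 7 (Refresh).** *After REFRESH, either every keeper knows all records of its crew, or $\Phi$ has decreased by $\Omega(K)$.*

*Proof.* An active request from $v$ to keeper $u$ is answered in stage $s$ whenever $\delta(u,v)\le s$. Since $K'\ge K$, every request that is never dropped is answered. This gives the first alternative if there is no drop.

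Otherwise, let $s$ be the last stage with a drop. Exactly $K'/(2s)$ requests stay active after it, and all of them are eventually answered. Each was unanswered in stage $s$, so its pair had $\delta(u,v)>s$ when REFRESH began. At the end that pair has $\delta(u,v)=0$. These pairs are eligible, and by sparsity each accounts for $O(1)$ requests. So $\Phi$ decreases by $\Omega(s\cdot K'/(2s))=\Omega(K)$. $\square$

In the second alternative the session has met the requirement of Lemma 2, whatever happens next. We therefore assume the first alternative in every call below.

### B.5 Open Intervals and Barriers

**Lemma 8 (Finding a path).** *Suppose we are given all arms' rankings of a set $X$ of at most $K$ players, and distinct $x,y\in X$. In polynomial time we can either find a simple path from $x$ to $y$ in $X$ using each arm $O(\log K)$ times, or correctly report that no walk from $x$ to $y$ in $X$ uses each arm at most four times.*

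*Proof.* Every tournament has a Hamiltonian path, which can be found by successive insertion. So we can order $X$ as $v_1,v_2,\ldots$ such that at least $K/2$ arms prefer $v_j$ to $v_{j+1}$, for every $j$. Greedily choose one such arm for each $j$, using no arm more than twice. This is possible because there are fewer than $K$ consecutive pairs. Call the resulting links *forward*.

Let $x=v_\sigma$ and $y=v_\tau$. If $\sigma<\tau$, the forward links suffice. Otherwise, say that a link $v_k\to_av_l$ *covers* the indices $j$ with $l\le j<k$. We try to cover $\tau,\ldots,\sigma-1$ in $\lceil4\log K\rceil$ iterations. Each iteration goes through the arms and selects, for each arm, a link on it that covers the most uncovered indices.

Suppose all indices get covered. The players reachable from $x$ by forward and selected links form a suffix of the order. The suffix cannot begin just after a covered index, so it contains $y$. We return a simple path in this graph.

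Now suppose that some walk from $x$ to $y$ uses each arm at most four times. Its links cover all the indices. Let $g_a$ be the number of indices newly covered on arm $a$ in some iteration. By the greedy choice, each link of the walk on arm $a$ covers at most $g_a$ of the indices left after that iteration. So at most $4\sum_ag_a$ indices are left. Each iteration thus leaves at most $4/5$ of the uncovered indices, and none remain at the end. $\square$

A *dyadic interval of scale $k$* is a window $[p,p+2^k]$ with $2^k$ dividing $p$. Those of scale $0$ are open. The players process the scales $k=1,\ldots,\log K'$ in order.

At scale $k$, a dyadic interval is a *candidate* if both its halves are open. Its middle hub knows whether this holds, and passes inform the crew. The candidates form a sparse family of $2$-ready windows, and we run REFRESH on it. The keeper of a candidate $[p,q]$ then applies Lemmas 5 and 8 with $X=L_p\cup\cdots\cup L_q$, $x=h_q$ and $y=h_p$. A scatter reports the result and installs the path if one was found. All scales together take $O(K\lambda^5)$ rounds.

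A dyadic interval that is not open at the end is a *barrier*. Let $M$ be the POSM of all active players.

**Lemma 9 (Locality).** *Let $[b,b']$ be a window that contains a barrier or ends its tier. Let $N$ be the POSM of the market with players $Y=L_1\cup\cdots\cup L_{b'}$. Then $N$ and $M$ agree on $L_1\cup\cdots\cup L_b$.*

*Proof.* Run DA on $Y$ to obtain $N$. Then admit the other players and continue, one proposal at a time, to obtain $M$. Suppose $y\in Y$ is displaced in this second part. Its first displacement occurs at arm $N(y)$. The displacing player is either outside $Y$ or was itself displaced earlier.

Trace these first displacements backward. If $M(y)\ne N(y)$, we obtain a path from a player outside $Y$ to $y$. Its arms are the $N$-partners of distinct players, so they are distinct.

Suppose such a $y$ lies in a layer of index at most $b$. If $b'$ ends its tier, the path contradicts (1). Otherwise, take a barrier $[p,q]\subseteq[b,b']$ of smallest scale. Its halves are open, so it was a candidate.

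By (1), the layer index falls by at most one along each link. Let $v$ be the first player on the path in a layer of index at most $p$. Let $u$ be the last player before $v$ in a layer of index at least $q$. Then $u\in L_q$, $v\in L_p$, and the part of the path between them stays in layers $p,\ldots,q$.

Prepend $h_q\to y_{q-1}\to_{\mathrm{BUS}}u$ to this part, and append $v\to_{\mathrm{BUS}}h_p$ if $v\ne h_p$. The result is a walk from $h_q$ to $h_p$ in layers $p,\ldots,q$ that uses each arm at most four times. By Lemma 8, $[p,q]$ was opened, a contradiction. $\square$

### B.6 Computing the Matching

We compute $M$ in order of position. A player whose arm is already known still restricts who may hold the arms it prefers. The next lemma accounts for this.

**Lemma 10 (Reduced market).** *Let $N$ be the POSM of a set $Y$ of players, let $U\subseteq Y$, and put $Z=Y\setminus U$. For $v\in Z$, forbid the pair $(v,a)$ if $a\in N(U)$, or if some $u\in U$ prefers $a$ to $N(u)$ and $u\to_av$. Then the POSM of $Z$ with these pairs forbidden is $N|_Z$.*

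*Proof.* Since $N$ is stable, $N|_Z$ uses no forbidden pair and is stable in the reduced market. So the POSM $N'$ of that market is weakly better for every player of $Z$ and uses the same arms. We claim that $N|_U\cup N'$ is stable for $Y$.

Suppose $u\in U$ prefers $a$ to $N(u)$. In $N$, arm $a$ holds a player it prefers to $u$. If that player is in $U$, it still holds $a$. Otherwise $N'$ gives $a$ to some $v\in Z$. As $(v,a)$ is not forbidden, $a$ prefers $v$ to $u$.

Suppose $v\in Z$ prefers $a$ to $N'(v)$, and hence to $N(v)$. If $a\in N(U)$, the pair does not block because $N$ is stable. If the pair is forbidden because of some $u$, then $a$ prefers its holder to $u$ by the previous paragraph, and it prefers $u$ to $v$. If the pair is allowed, it does not block because $N'$ is stable.

This proves the claim. Since $N$ is player-optimal, $N'=N|_Z$. $\square$

**Blocks.** In each tier $[\alpha,\omega]$, set $b_0=\alpha$. While $b_j<\omega$, let $b_{j+1}$ be the least $q\le\omega$ such that $[b_j,q]$ contains a barrier, or $\omega$ if there is none. Say this ends at $b_m=\omega$, and put $b_{-1}=\alpha$ and $b_{m+1}=\omega$.

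*Block* $0$ is $L_\alpha$. For $1\le j\le m$, block $j$ consists of the layers with index in $(b_{j-1},b_j]$. The window of block $j$ is $[b_{j-1},b_{j+1}]$. Over all tiers, these windows form a sparse family.

Each hub knows which dyadic intervals ending at its layer are open, so a downward pass finds the $b_j$. Further passes tell each player the nearest $O(1)$ of them on either side, and hence its crews.

For $0\le j<m$, the interval $[b_j,b_{j+1}-1]$ contains no barrier. Its $O(\log K)$ maximal dyadic subintervals are therefore open, as is $[b_{j+1}-1,b_{j+1}]$. So the windows of the blocks are $O(\lambda)$-ready. We run REFRESH on them, in $O(K\lambda^5)$ rounds.

**Announcements.** Let $z_1<z_2<\cdots$ be the distinct keepers of these windows, numbered by a downward pass. Each layer contains $O(1)$ of them. So for some constant $d$, the layer index of $z_{r+d}$ always exceeds that of $z_r$ by at least two. By (1), every arm prefers $z_r$ to $z_{r'}$ whenever $r'\ge r+d$.

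A player can now announce a bit to all later keepers in $O(\lambda)$ steps. It first sends the bit over BUS to the next $d$ keepers, in meetings named by their numbers. Then, for $s=0,\ldots,\log K'$, each $z_r$ sends to $z_{r+d2^s}$ the OR of what it has received for this bit, using arm $r-1$. A word, prefixed by a $1$ to distinguish it from silence, thus takes one *frame* of $O(\lambda^2)$ steps.

Below, each player is given one frame in which to speak, in order of position. The speakers that send directly to $z_r$ are consecutive. Keeper $z_r$ attends its BUS meeting from the first of their frames to the last, and learns these two times in a downward pass. At most $d$ keepers attend at any time, so announcements have load $O(1)$.

**The final phase.** Process all blocks in order of position. For block $j$ of a tier, let $U$ be the set of all players before it. Inductively, each $u\in U$ knows $M(u)$ and has announced it. We perform three operations.

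1. The crew members in $U$ send their arms to the keeper, by a gather.
2. The keeper computes $M$ on the block and scatters the result.
3. The players of the block announce their arms, one frame each. These arms are their outputs.

To justify the second operation, let $N$ be the POSM of $Y=L_1\cup\cdots\cup L_{b_{j+1}}$. Lemma 9, applied to $[b_j,b_{j+1}]$, shows that $N=M$ on $U$ and on the block. By Lemma 10, the keeper can compute $N$ on $Z=Y\setminus U$ by running DA locally, provided that it knows the reduced market.

It has the preferences of $Z$ from the records, and the arms' rankings on the window from Lemma 5. It also knows $N(U)$: members of $U$ before the keeper have announced their arms, and the other members of $U$ are in its crew.

Finally, suppose $u\in U$ prefers $a$ to $N(u)$. Then $a$ prefers its holder in $N$ to $u$. By (1), this holder lies in $U$ unless $j\ge1$ and $u\in L_{b_{j-1}}$. So only players of $L_{b_{j-1}}$ can forbid a pair whose arm is outside $N(U)$. The keeper knows their preferences, their arms, and their places in the arms' rankings. Hence it can list all forbidden pairs, and the induction continues.

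We allot each block a number of frames proportional to the size of its crew, which suffices by Lemma 6. These sizes are known beforehand, so passes distribute the whole schedule in advance. The phase has $O(K)$ frames, all run with load $O(\lambda^2)$. It takes $O(K\lambda^5)$ rounds.

### B.7 Proof of Lemma 2

The phases above take $O(K\lambda^5)$ rounds in total. A run of UPDATE adds $O(K\lambda^2)$ vectors to a cache, so every cache holds $O(B^3)$ vectors. Decoding against a cache, Lemma 8 and DA all take time polynomial in $B$. A player needs its age only modulo $B^3$. This proves the computational claim of Theorem 1.

Consider the run in which all meetings are correct and each fingerprint test is replaced by an exact comparison with the true record. The $O(K\lambda^2B^3)$ vectors tested in this run do not depend on $\zeta$. A wrong vector has the right fingerprint with probability at most $K/|\mathbb F|$. For large $c_0$, this happens in some test with probability at most $B^{-4}$.

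Together with Lemma 4, the actual run follows this run with probability at least $1-2B^{-4}\ge1-B^{-3}$, through the end of UPDATE or of the first call to REFRESH that drops a request. If there is such a call, the proof of Lemma 7 shows that $\Phi$ decreases by $\Omega(K)$, and $\Phi$ cannot increase during a clean session. Otherwise, Appendix B.6 shows that every player outputs its POSM arm. $\square$

## Appendix C. Proof of Theorem 2

**The market.** In this proof, number both the arms and the players $1,\ldots,K$. Player $1$ ranks arm $1$ first. Each player $i\ge2$ ranks arm $i-1$ first and arm $i$ second. Every arm ranks the players $K\succ K-1\succ\cdots\succ1$, except that arm $i<K$ swaps players $i$ and $i+1$.

When player $1$ is present, DA assigns arm $i$ to each player $i$. When it is absent, each player $i$ gets arm $i-1$. Players $2,\ldots,K$ stay forever. Successive copies of player $1$ take its place in all rankings.

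**The distribution.** Put
$$e=\min\{\lfloor S/4\rfloor,\lfloor T/(4K)\rfloor\}\ge1,\qquad \ell=\lfloor T/e\rfloor\ge4K,\qquad w=\lfloor\sqrt{K\ell}\rfloor.$$
Then $2K\le w\le\ell/2$. We use $e$ epochs of $\ell$ rounds. At the start of each epoch a new copy of player $1$ arrives, replacing the old copy if that is still present. With probability $1/2$ it stays for the whole epoch. Otherwise it leaves at the start of round $\tau$ of the epoch, where $\tau$ is uniform in $\{2,\ldots,\ell-w+1\}$. The epochs are independent, and there are at most $K-1+2e\le S$ changes.

**News travels along the chain.** Fix the protocol's randomness and all earlier epochs. Compare the execution in which player $1$ stays with the one in which it leaves at $\tau$. For $i\ge2$, let $\sigma_i$ be the first round of the epoch in which some player among $i,\ldots,K$ gets different feedback in the two executions, or $\infty$ if there is none. These players act identically through round $\sigma_i$.

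The only link from a player numbered below $i$ to one numbered at least $i$ goes from $i-1$ to $i$ on arm $i-1$. So if $\sigma_i$ is finite, player $i$ proposes to arm $i-1$ in that round, and player $i-1$ behaves differently in the two executions. The first fact makes $\sigma_i$ a mismatched round of the staying execution. The second gives $\sigma_2\ge\tau$, and $\sigma_i>\sigma_{i-1}$ for $i\ge3$.

Call $\tau$ *quiet* if the staying execution has fewer than $K-1$ mismatches in $[\tau,\tau+w)$. For quiet $\tau$, player $K$ acts identically in both executions throughout this interval. It therefore proposes to arm $K$ in at least $w-K\ge w/2$ of these rounds. Each of them is a mismatch in the leaving execution.

**The cost of an epoch.** Let $m$ be the number of mismatches of the staying execution in the epoch. If $m\ge w/16$, the expected cost of the epoch is at least $w/32$.

Otherwise, the numbers of mismatches in the intervals $[\tau,\tau+w)$ sum to at most $mw<K\ell/16$. Since $K-1\ge K/2$, fewer than $\ell/8$ values of $\tau$ fail to be quiet. There are $\ell-w\ge\ell/2$ values in all. So the expected cost is at least $\frac12\cdot\frac34\cdot\frac w2\ge w/32$.

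Summing over the epochs gives expected cost at least
$$ew/32=\Omega(\sqrt{KTe})=\Omega\big(\min\{T,\sqrt{KST}\}\big).$$
Some instance in the support attains this bound in expectation over the protocol's randomness alone. $\square$

## References

- **[Bat68]** K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.
- **[BGS11]** S. Baswana, M. Gupta and S. Sen. Fully dynamic maximal matching in $O(\log n)$ update time. *FOCS*, 2011.
- **[BP19]** E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- **[BRR97]** Y. Blum, A. E. Roth and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. *Journal of Economic Theory*, 1997.
- **[CGZ26]** J. Chen, M. Gao and Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
- **[FNW78]** M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 1978.
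- **[FZLW25]** J. Fan, C. Zhao, S. Li and S. Wang. Decentralized asynchronous multi-player bandits. arXiv:2509.25824, 2025.
- **[GI89]** D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
- **[GNOR19]** Y. A. Gonczarowski, N. Nisan, R. Ostrovsky and W. Rosenbaum. A stable marriage requires communication. *Games and Economic Behavior*, 2019.
- **[GS62]** D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
- **[GZL+26]** M. Gao, Z. Zhang, J. Li, W. Zhou, X. Xia and J. Chen. Decentralized bandits without global clock for dynamic matching market. *ICML*, 2026.
- **[KLM16]** V. Kanade, N. Leonardos and F. Magniez. Stable matching with evolving preferences. *APPROX/RANDOM*, 2016.
- **[LMR94]** F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 1994.
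- **[MS77]** F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
- **[MTZ03]** Y. Minsky, A. Trachtenberg and R. Zippel. Set reconciliation with nearly optimal communication complexity. *IEEE Transactions on Information Theory*, 2003.
- **[OR15]** R. Ostrovsky and W. Rosenbaum. Fast distributed almost stable matchings. *PODC*, 2015.
- **[RSS16]** J. Rosenski, O. Shamir and L. Szlak. Multi-player bandits: a musical chairs approach. *ICML*, 2016.
- **[SA96]** R. Seidel and C. R. Aragon. Randomized search trees. *Algorithmica*, 1996.
- **[ZWF22]** Y. Zhang, S. Wang and Z. Fang. Matching in multi-arm bandit with collision. *NeurIPS*, 2022.
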